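\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\one}{\mathbf{1}^{\top}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\LL}{\mathcal{L}}

\begin{document}

\begin{center}
{\Large\bf A Short Proof of the Criterion for Algebraic Degree Phase-type Representations}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract:}
Liu, Yao and Zhang show that a phase-type distribution of algebraic degree $n$ can be represented with $n$ phases exactly when a certain system of linear and bilinear constraints is feasible. We derive this criterion, in full generality, from one elementary fact: for any $n$-dimensional matrix representation $(v,H)$ of the Laplace-Stieltjes transform, the denominator of the transform gives the only linear relation among $v,vH,\ldots,vH^n$. The same fact bounds the iterates of their alternating minimization algorithm, and so gives a short proof of their convergence theorem. The discrete-time criterion follows by a change of variable.

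\medskip
\noindent{\bf Key words:} phase-type distribution, algebraic degree, minimal representation, alternating minimization

\section{Introduction}

The time that a finite Markov chain takes to reach an absorbing state is said to have a phase-type (PH) distribution. The chain is a {\it PH representation} of the distribution, and its transient states are the phases. These distributions allow queueing and reliability models to be analyzed by matrix computations, see Neuts \cite{neuts}, and Latouche and Ramaswami \cite{lr}. One distribution has many representations, and the cost of the computations grows with the number of phases. The {\it minimal PH representation problem} asks for a representation with as few phases as possible.

The Laplace-Stieltjes transform (LST) of a PH distribution is rational. The degree $n$ of its reduced denominator, called the {\it algebraic degree}, is a lower bound on the number of phases. Commault and Chemla \cite{cc} prove that the bound is attained when the poles are real and the numerator has degree at most one. For general poles and numerators, Liu, Yao and Zhang \cite[Theorem 1]{lyz} prove that it is attained if and only if an explicit system of constraints on two $n\times n$ matrices is feasible. They search for a solution by an alternating minimization ({\bf AM}) algorithm, and prove that its iterates have limit points, all of them critical \cite[Theorem 2]{lyz}. Their proof of the criterion analyzes the Jordan decomposition of the unknown generator. It adapts an argument of Telek and Horv\'ath \cite{th}, which is also used by Rizk et al.\ \cite{rbw}.

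The problem is closely related to positive realization in control theory, see Commault and Mocanu \cite{cm}. This connection supplies the shortest earlier route to the criterion that we know of, namely Kalman's theorem that two minimal realizations of a transfer function are similar, see Kalman \cite{kalman} and Kailath \cite[Chapter 2]{kailath}. For example, Z.~Liu \cite[Corollary 2]{zliu} uses that theorem to restate the corresponding question for positive systems. Its usual proof combines observability, controllability and factorizations of Hankel matrices. For Hankel matrices in the PH setting, see He and Zhang \cite{hz}.

In this paper we prove both theorems of \cite{lyz} from a single lemma, which needs only divisibility of polynomials. The lemma attaches a basis to each $n$-dimensional representation, and the matrix required by the criterion is the one that carries one basis to the other. We do not decompose the unknown generator, and we do not use Kalman's theorem or a Hankel matrix. The ingredients are classical: the basis consists of the rows of the observability matrix, and the lemma is in essence the passage to companion form \cite{kailath}. Our contribution is to show that this one step gives both directions of the criterion, and also the compactness needed for the convergence theorem.

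Section \ref{sec:problem} states the problem. Section \ref{sec:main} proves the criterion and the convergence theorem. Section \ref{sec:discrete} treats discrete time, and Section \ref{sec:conclude} concludes.

We keep the notation of \cite{lyz}. Thus $\R^n$ is the space of real row vectors, $\R^{n\times n}$ is the space of real square matrices, and $\imath$ is the imaginary unit. We write $\mathbf{1}$ for a row of ones, $\zero$ for a zero vector or matrix, and $I$ for the identity. Inequalities are entrywise. The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$.

\section{Minimal PH Representation Problem in Continuous Time}\label{sec:problem}

Consider a probability distribution on $(0,\infty)$ with LST
\begin{equation}\label{eq:lst}
\LL(s)=\frac{p(s)}{q(s)}=\frac{p_{n-1}s^{n-1}+\cdots+p_0}{s^n+q_{n-1}s^{n-1}+\cdots+q_0},
\end{equation}
where
\begin{itemize}
\item[({\bf A1})] $p$ and $q$ have real coefficients;
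\item[({\bf A2})] $p$ and $q$ have no common root;
\item[({\bf A3})] $\LL(0)=1$.
\end{itemize}
By ({\bf A2}) and ({\bf A3}), $q_0\neq0$. In \cite{lyz} the density is also taken to be positive and the pole of maximal real part to be unique, so that a PH representation of some order exists by O'Cinneide \cite{oc90}. We do not need these two assumptions.

A pair $(v,H)\in\R^n\times\R^{n\times n}$ is a {\it matrix representation} of $\LL$ if
\begin{equation}\label{eq:rep}
\LL(s)=-vH(sI-H)^{-1}\one
\end{equation}
as rational functions. An {\it $n$-order PH representation} is a matrix representation $(\alpha,A)$ such that $A=(a_{ij})$ is nonsingular and
\[
\alpha\ge\zero,\qquad \alpha\one=1,\qquad A\one\le\zero,\qquad a_{ii}<0,\qquad a_{ij}\ge0\ \ (i\ne j).
\]
The problem is to decide whether such a pair exists and, if so, to find one.

For any pair $(v,H)$ and large $|s|$, the geometric series gives
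\begin{equation}\label{eq:series}
-vH(sI-H)^{-1}\one=-\sum_{r\ge1}\big(vH^r\one\big)s^{-r}.
\end{equation}
Hence two pairs define the same rational function exactly when their numbers $vH^r\one$ agree for all $r\ge1$.

\section{The Criterion and the Alternating Minimization Algorithm}\label{sec:main}

Let the distinct roots of $q$ be the real numbers $\lambda_i$, $1\le i\le\ell$, and the nonreal pairs $\mu_j\pm\imath\omega_j$, $\ell<j\le k$, with multiplicities $n_1,\ldots,n_k$. Following \cite{lyz}, let $\J\in\R^{n\times n}$ be block diagonal with the blocks
\[
\J_{n_i}(\lambda_i)=
\begin{bmatrix}\lambda_i&&&\\1&\lambda_i&&\\&\ddots&\ddots&\\&&1&\lambda_i\end{bmatrix},
\qquad
\J_{n_j}(\mu_j,\omega_j)=
\begin{bmatrix}\Theta_j&&&\\I&\Theta_j&&\\&\ddots&\ddots&\\&&I&\Theta_j\end{bmatrix}
\]
of sizes $n_i$ and $2n_j$, where
$\Theta_j=\left[\begin{smallmatrix}\mu_j&-\omega_j\\ \omega_j&\mu_j\end{smallmatrix}\right]$.
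Since $q_0\neq 0$, the matrix $\J$ is nonsingular. Put $\xi=-\mathsf{tr}(\J)$.

\subsection{A Basis Property and the Criterion}

The criterion involves a vector $\beta$, so we first check that this vector is well defined. This is the only place where the block form of $\J$ matters.

\begin{proposition}\label{prop:beta}
There is exactly one $\beta\in\R^n$ for which $(\beta,\J)$ is a matrix representation of $\LL$.
\end{proposition}

\begin{proof}
Let $V$ be the $n$-dimensional complex space of the functions $u(s)/q(s)$, where $u$ is a polynomial of degree less than $n$. It is spanned by the partial fractions $(s-z)^{-r}$, where $z$ is a root of $q$ and $r$ runs from $1$ to the multiplicity of $z$.

Put $f(s)=(sI-\J)^{-1}\one$, and read $(sI-\J)f=\one$ block by block. The entries $x_1,\ldots,x_m$ of $f$ belonging to a block $\J_m(\lambda)$ satisfy, with $x_0=0$,
\[
(s-\lambda)x_r=1+x_{r-1},\qquad\text{so}\qquad x_r-x_{r-1}=\frac{1}{(s-\lambda)^{r}}.
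\]
For the entries $x_1,y_1,\ldots,x_m,y_m$ belonging to a block $\J_m(\mu,\omega)$, the combinations $w_r=x_r\pm\imath y_r$ satisfy, with $w_0=0$,
\[
(s-\mu\mp\imath\omega)w_r=1\pm\imath+w_{r-1},\qquad\text{so}\qquad
w_r-w_{r-1}=\frac{1\pm\imath}{(s-\mu\mp\imath\omega)^{r}}.
\]
Thus the span of the $n$ entries of $f$ contains $V$, and they form a basis of $V$. Consequently $\LL=\gamma f$ for exactly one complex row vector $\gamma$. As $\LL$ and $f$ have real coefficients, also $\LL=\overline{\gamma}f$, so $\gamma$ is real. Equation \eqref{eq:rep} for $(\beta,\J)$ now says precisely that $\beta=-\gamma\J^{-1}$.
\end{proof}

The rest of the paper rests on the following lemma.

\begin{lemma}\label{lem:basis}
Let $(v,H)$ be a matrix representation of $\LL$. Then $v,vH,\ldots,vH^{n-1}$ form a basis of $\R^n$, and $v\,q(H)=\zero$. Further, $H$ is nonsingular and $v\one=1$.
\end{lemma}

\begin{proof}
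The $n+1$ vectors $v,vH,\ldots,vH^n$ are linearly dependent. Write any nontrivial relation among them as $v\,h(H)=\zero$, where $h\ne0$ is a polynomial of degree at most $n$. By \eqref{eq:rep},
\[
h(s)\LL(s)=-v\big(h(s)I-h(H)\big)(sI-H)^{-1}H\one .
\]
The right side is a polynomial in $s$, because $sI-H$ divides every $s^rI-H^r$. So $q$ divides $hp$, and by ({\bf A2}), $h$ is a constant multiple of $q$.

Hence $v\,q(H)=\zero$, and up to a factor this is the only relation among the $n+1$ vectors. It involves both $vH^n$ and $v$, as $q_0\ne0$, so deleting either of these leaves a basis. The basis $vH,\ldots,vH^n$ lies in the row space of $H$, so $H$ is nonsingular. Taking $s=0$ in \eqref{eq:rep} gives $v\one=1$.
\end{proof}

We can now prove the criterion, which is Theorem 1 of \cite{lyz}.

\begin{theorem}\label{thm:iff}
The function $\LL$ in \eqref{eq:lst} has an $n$-order PH representation if and only if some $A,P\in\R^{n\times n}$ satisfy
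\begin{equation}\label{eq:system}
\left\{
\begin{array}{l}
PA=\J P;\\[2pt]
P\one=\one,\quad \beta P\ge\zero;\\[2pt]
A\one\le\zero,\quad -\xi\le a_{ii}\le0\ \ (1\le i\le n),\quad 0\le a_{ij}\le\xi\ \ (i\ne j).
\end{array}
\right.
\end{equation}
For every solution $(A,P)$, the pair $(\beta P,A)$ is such a representation.
\end{theorem}

\begin{proof}
{\it Necessity.} Let $(\alpha,A)$ be an $n$-order PH representation. Lemma \ref{lem:basis} gives one basis for $(\beta,\J)$ and one for $(\alpha,A)$. Let $P$ be the nonsingular matrix that carries the first to the second:
\begin{equation}\label{eq:P}
\beta\J^rP=\alpha A^r,\qquad 0\le r\le n-1.
\end{equation}
In particular $\beta P=\alpha\ge\zero$. Since $\beta\,q(\J)=\alpha\,q(A)=\zero$ and $q$ is monic, \eqref{eq:P} holds for $r=n$ too. Therefore, for $0\le r\le n-1$,
\begin{align*}
\beta\J^r(PA-\J P)&=\alpha A^{r+1}-\alpha A^{r+1}=\zero,\\
\beta\J^r(P\one-\one)&=\alpha A^r\one-\beta\J^r\one=0.
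\end{align*}
The last equality follows from \eqref{eq:series} if $r\ge1$, and from $\alpha\one=\beta\one=1$ if $r=0$. As the vectors $\beta\J^r$ form a basis, $PA=\J P$ and $P\one=\one$. Finally, the negative numbers $a_{ii}$ add up to $\mathsf{tr}(P^{-1}\J P)=-\xi$, so each is at least $-\xi$. Then $A\one\le\zero$ gives $a_{ij}\le-a_{ii}\le\xi$ for $i\neq j$.

{\it Sufficiency.} Let $(A,P)$ solve \eqref{eq:system}, and put $\alpha=\beta P\ge\zero$. For all $r\ge1$,
\[
\alpha A^r\one=\beta\J^rP\one=\beta\J^r\one .
\]
By \eqref{eq:series}, $(\alpha,A)$ is a matrix representation of $\LL$. By Lemma \ref{lem:basis}, $A$ is nonsingular and $\alpha\one=1$. If $a_{ii}=0$, then row $i$ of $A$ is nonnegative with a nonpositive sum, so it vanishes, contradicting nonsingularity. Thus $a_{ii}<0$ for every $i$.
\end{proof}

Every solution of \eqref{eq:system} satisfies \eqref{eq:P} with $\alpha=\beta P$. So $P$ is automatically nonsingular, and $(A,P)\mapsto(\beta P,A)$ is a bijection from the solutions onto the $n$-order PH representations.

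For comparison, Liu et al.\ \cite{lyz} first determine the Jordan structure of $A$ (their Proposition 1). They then multiply the similarity matrix by a matrix with triangular Toeplitz blocks to make its row sums equal to one (their Proposition 2), and in the converse they invert $P$ by means of generalized eigenvectors. Each step is carried out for real poles and again for complex poles. Here their two propositions are consequences of \eqref{eq:P}. The route through Kalman's theorem leads to the same matrix $P$, but it shows that both representations are controllable as well as observable, and then compares two factorizations of a Hankel matrix and of its shift. In the proof above, the case $r=n$ of \eqref{eq:P} replaces the controllability step and these factorizations. The first line of the sufficiency part is a familiar computation, see O'Cinneide \cite{oc89}, and Horv\'ath and Telek \cite{ht}.

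\subsection{The Non-convex Optimization Problem}

Let $\mathcal P$ be the set of matrices $P$ satisfying the second line of \eqref{eq:system}, and let $\mathcal A$ be the set of matrices $A$ satisfying the third line. The optimization problem of \cite{lyz} is
\[
\textbf{(OP):}\qquad \min_{A\in\mathcal A,\ P\in\mathcal P}\F(A,P),
\qquad\text{where }\ \F(A,P)=\|PA-\J P\|_F^2 .
\]
Both sets are closed and convex, and $\mathcal A$ is compact. An LST has no pole with nonnegative real part, so $\xi>0$ and $\zero\in\mathcal A$. Since $\beta\one=1$, the matrix with all entries $1/n$ lies in $\mathcal P$.

The {\bf AM} algorithm starts from any $A_0\in\R^{n\times n}$ and repeats two steps for $l=0,1,\ldots$

\medskip
\noindent{\bf Step-a:} Choose a minimizer $P_l$ of $\F(A_l,\cdot)$ over $\mathcal P$.

\noindent{\bf Step-b:} Choose a minimizer $A_{l+1}$ of $\F(\cdot,P_l)$ over $\mathcal A$.
\medskip

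The difficulty in analyzing it is that $\mathcal P$ is unbounded when $n\ge2$. The basis of Lemma \ref{lem:basis} removes this difficulty.

\begin{proposition}\label{prop:compact}
For each $c>0$, the pairs $(A,P)\in\R^{n\times n}\times\mathcal P$ with $\|A\|_F\le c$ and $\F(A,P)\le c$ form a compact set.
\end{proposition}

\begin{proof}
The set is closed, so it suffices to bound $P$. Since $\beta P$ is a probability vector, $\|\beta P\|\le1$. The identity
\[
\beta\J^{r+1}P=(\beta\J^rP)A-\beta\J^r(PA-\J P)
\]
gives $\|\beta\J^{r+1}P\|\le c\,\|\beta\J^rP\|+\sqrt c\,\|\beta\J^r\|$. By induction, the images under $P$ of the fixed basis $\beta,\beta\J,\ldots,\beta\J^{n-1}$ are bounded in terms of $c$, $\beta$ and $\J$. Hence so is $P$.
\end{proof}

It follows that in {\bf Step-a}, in {\bf Step-b} and in {\bf (OP)}, the objective has compact sublevel sets on a nonempty feasible set. All three minima are therefore attained. In particular the algorithm is well defined, and by Theorem \ref{thm:iff}, an $n$-order PH representation exists exactly when the optimal value of {\bf (OP)} is zero.

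A point $X\in\mathcal A\times\mathcal P$ is {\it critical} for {\bf (OP)} if $\langle\nabla\F(X),Y-X\rangle\ge0$ for all $Y\in\mathcal A\times\mathcal P$, where the inner product is taken entrywise. The next result is Theorem 2 of \cite{lyz}.

\begin{theorem}\label{thm:am}
For every $A_0$ and every choice of the minimizers in {\bf Step-a} and {\bf Step-b}:
\begin{itemize}
\item[{\rm(i)}] $\F(A_l,P_l)$ converges to a finite number $\F_\infty$;
\item[{\rm(ii)}] the sequence $(A_l,P_l)$ has a limit point, and every limit point $(A_\infty,P_\infty)$ is critical for {\bf (OP)} and satisfies $\F(A_\infty,P_\infty)=\F_\infty$.
\end{itemize}
\end{theorem}

\begin{proof}
For $l\ge1$ we have $(A_l,P_l)\in\mathcal A\times\mathcal P$, so
\[
\F(A_l,P_l)\ge\F(A_{l+1},P_l)\ge\F(A_{l+1},P_{l+1})\ge0 .
\]
This proves (i). By Proposition \ref{prop:compact}, it also shows that the sequence is bounded and so has a limit point. Any limit point $(A_\infty,P_\infty)$ is feasible, and its value is $\F_\infty$ by continuity.

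For $A\in\mathcal A$, $P\in\mathcal P$ and $l\ge1$, the two steps give
\[
\F(A,P_l)\ge\F(A_{l+1},P_l)\ge\F_\infty,\qquad
\F(A_l,P)\ge\F(A_l,P_l)\ge\F_\infty .
\]
Pass to the limit along a subsequence tending to $(A_\infty,P_\infty)$. We find that $A_\infty$ minimizes $\F(\cdot,P_\infty)$ over $\mathcal A$, and $P_\infty$ minimizes $\F(A_\infty,\cdot)$ over $\mathcal P$. As both sets are convex,
\[
\langle\nabla_A\F(A_\infty,P_\infty),A-A_\infty\rangle\ge0,\qquad
\langle\nabla_P\F(A_\infty,P_\infty),P-P_\infty\rangle\ge0 .
\]
Adding these two inequalities shows that $(A_\infty,P_\infty)$ is critical.
\end{proof}

In \cite[Lemma 2 and Proposition 4]{lyz}, the existence and boundedness of the $P_l$ are obtained from an analysis of Jordan chains, together with results on quadratic programs and affine variational inequalities. Proposition \ref{prop:compact} replaces all of these. The last paragraph of the proof is the standard argument for minimization in two blocks. Liu et al.\ cite Grippo and Sciandrone \cite{gs} for its conclusion.

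\section{Minimal PH Representation in Discrete Time}\label{sec:discrete}

Consider a generating function
\[
\mathcal G(z)=\frac{\widetilde p(z)}{\widetilde q(z)}
=\frac{\widetilde p_nz^n+\cdots+\widetilde p_1z}{\widetilde q_nz^n+\cdots+\widetilde q_1z+1},
\]
where $\widetilde p$ and $\widetilde q$ are real and coprime, $(\widetilde p_n,\widetilde q_n)\ne(0,0)$, and $\mathcal G(1)=1$. An {\it $n$-order discrete-time PH representation} consists of a probability vector $\alpha\in\R^n$ and a substochastic matrix $\widetilde A$, with $I-\widetilde A$ nonsingular, such that
\begin{equation}\label{eq:discrete}
\mathcal G(z)=z\alpha(I-\widetilde A)(I-z\widetilde A)^{-1}\one .
\end{equation}

We use the change of variable of Maier \cite{maier} and Liu et al.\ \cite[Section 4]{lyz}, and put
\[
\LL_0(s)=\mathcal G\Big(\frac1{s+1}\Big)
=\frac{(s+1)^n\,\widetilde p\big(1/(s+1)\big)}{(s+1)^n\,\widetilde q\big(1/(s+1)\big)}.
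\]
This fraction has the form \eqref{eq:lst} and satisfies ({\bf A1}) and ({\bf A3}). It also satisfies ({\bf A2}). Indeed, a common root $s\ne-1$ would give a common root of $\widetilde p$ and $\widetilde q$, and at $s=-1$ the numerator and denominator equal $\widetilde p_n$ and $\widetilde q_n$. Apart from the inequality $\xi>0$, Section \ref{sec:main} used no other property of $\LL$.

\begin{theorem}\label{thm:discrete}
Form $\J$ and $\beta$ from $\LL_0$, and replace $\xi$ by $1$ in \eqref{eq:system} and {\bf (OP)}. Then $\mathcal G$ has an $n$-order discrete-time PH representation if and only if \eqref{eq:system} is feasible. Every solution gives the representation $(\beta P,A+I)$, and Theorem \ref{thm:am} remains valid.
\end{theorem}

\begin{proof}
With $z=1/(s+1)$ and $A=\widetilde A-I$, equation \eqref{eq:discrete} becomes $\LL_0(s)=-\alpha A(sI-A)^{-1}\one$. If $\widetilde A$ is substochastic and $A$ is nonsingular, then $a_{ii}<0$, since otherwise row $i$ of $A$ vanishes. Thus $(\alpha,\widetilde A)$ represents $\mathcal G$ exactly when $(\alpha,A)$ is an $n$-order PH representation of $\LL_0$ with $a_{ii}\ge-1$ for all $i$.

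Now follow the proof of Theorem \ref{thm:iff}. In the necessity part, $a_{ii}\ge-1$ takes the place of the trace bound. The sufficiency part does not depend on the value of $\xi$, and the modified system supplies $a_{ii}\ge-1$. The proof of Theorem \ref{thm:am} works for any positive value of $\xi$.
\end{proof}

\section{Concluding Remarks}\label{sec:conclude}

The criterion of Liu, Yao and Zhang and the convergence of their algorithm both follow from reading $P$ on the basis $\beta,\beta\J,\ldots,\beta\J^{n-1}$. After Proposition \ref{prop:beta}, the proofs use only that $(\beta,\J)$ is a matrix representation of $\LL$. By Lemma \ref{lem:basis}, the matrix of any such representation is similar to the companion matrix of $q$, and so has trace $-\xi$. Theorems \ref{thm:iff} and \ref{thm:am} therefore hold with any $n$-dimensional matrix representation in place of $(\beta,\J)$.

As in \cite{lyz}, a positive limit $\F_\infty$ does not rule out an $n$-order PH representation, because a critical point need not be a global minimum. Representations with more than $n$ phases are also outside the argument, since the dimension count in Lemma \ref{lem:basis} is then unavailable.

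\end{document}
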